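# ON THE CONVERGENCE OF THE GAUSS-NEWTON METHOD FOR SINGULAR POLYNOMIAL EQUATIONS: THE CONVERGENCE LOCI ARE EXACTLY THE COANALYTIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the exact, undamped Gauss-Newton method for a real polynomial system converges from every point of some ball around a given zero. For a polynomial family of systems, we call the set of parameters with this property the convergence locus. We prove that the convergence loci are exactly the coanalytic sets, and that for integer coefficients they are exactly the effectively coanalytic sets. Each such set is realized by square systems with one real zero, whose Jacobian has corank one at the zero and is invertible elsewhere. It is also realized by systems with a line of zeros for which the iteration is Lyapunov stable. Hence, in any sufficiently large fixed dimension and degree, the systems with a convergence ball do not form a Borel set. No criterion that asks for a majorant function, a Lyapunov function or another element of a Polish space, subject to Borel conditions, is then both sufficient and necessary.

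**Keywords.** Gauss-Newton method; Singular equations; Convergence ball; Majorant function; Coanalytic set.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be differentiable. A standard way to approximate a solution of

$$F(\xi)=0 \tag{1.1}$$

is the Gauss-Newton method

$$\xi_{k+1}=\xi_k-F'(\xi_k)^\dagger F(\xi_k)\quad\text{for each } k=0,1,2,\dots, \tag{1.2}$$

where $\dagger$ denotes the Moore-Penrose inverse. It is Newton's method whenever $F'(\xi_k)$ is invertible. Local convergence analysis looks for conditions under which (1.2) converges from every point of a ball around a solution $\xi^*$, and for the radius of that ball.

When $F'(\xi^*)$ is invertible, such a ball exists, also for the inexact method of Dembo, Eisenstat and Steihaug [7]. Its radius was estimated under generalized Lipschitz conditions by Wang [25], and, for injective derivatives, under majorant conditions by Ferreira, Gonçalves and Oliveira [8]. Derivatives of constant rank were treated by Dedieu and Kim [6] and by Xu and Li [26]; see also Zeng [27]. Argyros and George [1] combined a majorant function with a center-majorant function and a restricted domain, in order to enlarge the class of singular equations and the ball covered by the theory. They assume that

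$$\operatorname{rank}F'(\xi)\le\operatorname{rank}F'(\xi^*)\quad\text{for } \xi \text{ near } \xi^*. \tag{1.3}$$

If (1.3) fails, much less is known. Reddien [22], Decker and Kelley [5] and Griewank [10] proved linear convergence from cones or starlike domains under regularity conditions on higher derivatives. Griewank and Osborne [11] found divergence and chaotic behaviour when those conditions are violated. Fast convergence can be recovered by changing the method [13, 17], but this does not say when (1.2) converges.

The results on (1.2) give sufficient conditions of increasing generality, and it is natural to ask whether this process can be completed. Is there a condition, perhaps involving a more flexible kind of majorant function, that holds exactly when (1.2) has a convergence ball?

The negative results that we know of leave this open. McMullen's theorem [20] is about global convergence, and the undecidability result for Newton's method in [3] is about the set of starting points of a fixed system. Korda [16] and Shevchenko, Liu and Liu [23] recently proved that Lyapunov stability and global asymptotic stability of polynomial vector fields are undecidable. Undecidability, however, does not exclude a mathematical criterion. Those two properties are Borel conditions on the coefficients, and asymptotic stability is equivalent to the existence of a Lyapunov function.

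In this study we show that no such criterion exists for (1.2), and we determine exactly which sets of parameters can be described by the existence of a convergence ball. They are the coanalytic sets, that is, the complements of projections of Borel sets. The conclusion holds even if (1.3) fails by the smallest possible amount, with the rank dropping by one at a single point. The dimensions and degrees in our construction are large, and we do not estimate them.

The main device is an algebraic identity that holds after any Newton step. It allows the nonsingular equations of a system to carry out an arbitrary polynomial iteration exactly, in the ratios of unknowns that tend to zero. A single singular equation then turns the outcome into convergence or divergence. We also use several known ideas. Conditions that must hold infinitely often were used by Harel [12] to obtain $\Sigma^1_1$-hard problems. Diophantine equations were embedded in dynamical systems in [4]. Our binary sequences come from the anti-integrable limit [2] of the logistic map. The use of non-Borel sets to rule out criteria is familiar from ergodic theory [9].

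The paper is organized as follows. Section 2 contains the definitions and the identity just mentioned. The main results are stated in Section 3 and proved in Section 4. Examples are given in Section 5, and Section 6 concludes the study.

## 2. Preliminaries

Norms are Euclidean, $\mathbb N=\{0,1,2,\dots\}$, and $U(0,r)$ is the open ball of radius $r$. We always take $\xi^*=0$. If the linearized equation $F(\xi)+F'(\xi)h=0$ is solvable, the step of (1.2) is its solution of least norm. In that case the step is unchanged when the equations are multiplied by nonzero constants.

**Definition 2.1.** *A polynomial map $F$ with $F(0)=0$ has a* convergence ball *if there is $r>0$ such that (1.2) converges to a zero of $F$ for every $\xi_0\in U(0,r)$. The origin is* stable *if for every $\varepsilon>0$ there is $r>0$ such that all sequences starting in $U(0,r)$ remain in $U(0,\varepsilon)$.*

**Definition 2.2.** *A* polynomial family *is a real polynomial map $F(p,\xi)=F_p(\xi)$, $p\in\mathbb R^\nu$, with $F_p(0)=0$. Its* convergence locus *is*

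$$\mathcal C(F)=\{p\in\mathbb R^\nu: F_p\text{ has a convergence ball}\}.$$

**Definition 2.3.** *A system $F:\mathbb R^n\to\mathbb R^n$ is* simply singular *if $0$ is its only real zero, $\operatorname{rank}F'(0)=n-1$, and $F'(\xi)$ is invertible for every $\xi\ne0$. A family is simply singular if all its members are.*

A sequence converges *R-quadratically* to $0$ if $\|\xi_k\|\le C\gamma^{2^k}$ for some $C$ and some $\gamma<1$, which may depend on the sequence.

A set $B\subset\mathbb R^\nu$ is *analytic* if it is the projection of a set $G=\bigcap_{j\in\mathbb N}G_j$, where $G_0\supset G_1\supset\cdots$ are open in $\mathbb R^{\nu+1}$. It is *effectively analytic* ($\Sigma^1_1$) if, in addition, an algorithm lists for each $j$ a sequence of rational open boxes whose union is $G_j$. The complements are called *coanalytic* and *effectively coanalytic* ($\Pi^1_1$). A Polish space is a separable, completely metrizable space. We need the following standard facts.

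**Lemma 2.4.** ([15, 21]; for (e), see [14]).

(a) *Borel sets are analytic. If $\mathcal Y$ is Polish, the projection to $\mathbb R^\nu$ of a Borel subset of $\mathbb R^\nu\times\mathcal Y$ is analytic. Continuous preimages of analytic sets are analytic.*

(b) *Coanalytic sets include the Borel sets and are closed under countable unions, countable intersections and universal quantification over $\mathbb R^n$. Effectively coanalytic sets include the arithmetical sets and are closed under quantification over $\mathbb N$ and universal quantification over $\mathbb R^n$.*

(c) *There is an effectively coanalytic subset of $\mathbb R\times\mathbb R^\nu$ whose sections include every coanalytic subset of $\mathbb R^\nu$.*

(d) *There is an effectively coanalytic set $A\subset\mathbb R$ that is not analytic and for which $A\cap\mathbb N$ is $\Pi^1_1$-complete.*

(e) *There is an effectively coanalytic subset of $\mathbb R$ that is countable if and only if the ordinal $\aleph_1^L$ is countable.*

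**Lemma 2.5.** (Davis, Putnam, Robinson and Matiyasevich [19]). *Every computably enumerable subset of $\mathbb N^i$ is the projection of the set of zeros in $\mathbb N^l$ of an integer polynomial, for some $l\ge i$.*

We now describe the nonsingular equations common to all our systems. Let $\Pi(p,y)$ be a polynomial map with rational coefficients and values in the space of $y$, homogeneous of degree $D\ge2$ in $y$. Choose an integer $K_0\ge1$ such that

$$\|\partial_y\Pi\|^2\le S:=K_0(1+\|p\|^2+\|y\|^2)^{K_0}.$$

For unknowns $x\in\mathbb R$, $u=(u_2,u_3,u_4)$ and $y$, define

$$d_j=x^j-u_j\ \ (j=2,3,4),\qquad \delta=d_2^3,\qquad \sigma=d_2^3+2d_3^2-3d_2d_4,$$

$$e=y+\sigma\,\Pi(p,y)+\sigma^2Sy,\qquad w=(d_2,d_3,d_4,e). \tag{2.1}$$

Let $\mathcal E=\sum_i w_i\,\partial/\partial w_i$ act on polynomials in $(x,w)$. Then

$$\mathcal E\delta=3\delta,\qquad \mathcal E\sigma=2\sigma+\delta. \tag{2.2}$$

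Hence, if $R(w)$ is homogeneous of degree $j$ and $b\in\mathbb R$, we have

$$\mathcal E\big((\delta-b\sigma)R\big)=(3+j-b)\,\delta R\quad\text{where }\sigma=0. \tag{2.3}$$

**Lemma 2.6.** *The matrix $\partial w/\partial(u,y)$ is invertible everywhere, and $w=0$ if and only if $u_j=x^j$ and $y=0$. Suppose that a step from $(x,u,y)$ to $(x^+,u^+,y^+)$ solves the linearization of the equations $w=0$, and put $s=x^+-x$. Then the following assertions hold.*

(a) *The derivative of a polynomial $H(x,w)$ along the step is $H_xs-\mathcal EH$.*

(b) *We have*

$$u_j^+=x^j+jx^{j-1}s,\qquad d_2^+=s^2,\qquad |d_4^+|\le6s^2\max\{|x|,|x^+|\}^2,\qquad \sigma^+=0. \tag{2.4}$$

(c) *If $\sigma=0$, then $e=y$ and $y^+=\delta\,\Pi(p,y)$.*

(d) *If $\|(x,u,y)\|\le1$, then $\|y^+\|\le C\|y\|$, where $C$ depends only on $p$ and $\Pi$.*

**Proof.** Since $\partial_y(Sy)\succeq SI$, for every vector $h$ and fixed $\sigma$ we have

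$$\langle\partial_ye\,h,h\rangle\ge(1-|\sigma|\sqrt S+\sigma^2S)\|h\|^2\ge\tfrac34\|h\|^2 .$$

This gives the first two claims. The derivative of $w$ along the step is $-w$, which gives (a).

Linearizing $d_j=0$ gives the formula for $u_j^+$. Therefore

$$d_2^+=s^2,\qquad d_3^+=s^2(3x+s),\qquad d_4^+=s^2(6x^2+4xs+s^2)=s^2\big((x^+)^2+2xx^++3x^2\big),$$

and

$$\sigma^+=s^4\big[s^2+2(3x+s)^2-3(6x^2+4xs+s^2)\big]=0 .$$

This proves (b). By (a) and (2.2), the linearization of $e=0$ is

$$e+\partial_ye\,(y^+-y)-(2\sigma+\delta)(\Pi+2\sigma Sy)=0 .$$

Setting $\sigma=0$ gives (c). Since $\|(\partial_ye)^{-1}\|\le4/3$, the same equation gives (d). ∎

Thus all iterates after the initial one lie on the hypersurface $\sigma=0$, although by (2.2) the Newton direction is transversal to it wherever $\delta\neq0$. This transversality produces the map $\Pi$ in (c).

## 3. Local Convergence

Our main result characterizes the convergence loci.

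**Theorem 3.1.** *For a set $A\subset\mathbb R^\nu$, the following assertions are equivalent.*

(a) *$A$ is coanalytic.*

(b) *$A=\mathcal C(F)$ for some polynomial family $F$.*

(c) *$A=\mathcal C(F)$ for a simply singular polynomial family $F$ such that, for each $p\in A$, Newton's method converges R-quadratically to $0$ from every point of some ball around $0$.*

*The equivalence remains true if $A$ is required to be effectively coanalytic in* (a) *and the families are required to have integer coefficients in* (b) *and* (c).

In the families constructed for (c), a convergent sequence may move a fixed distance away from the origin finitely many times. If the zero need not be isolated, as in the theory of constant-rank systems, such excursions can be excluded.

**Theorem 3.2.** *Let $A\subset\mathbb R^\nu$ be coanalytic. Then $A=\mathcal C(F)$ for a family of square systems with the following properties. For every $p$, the real zeros of $F_p$ form a line $\mathcal L$ through $0$, the matrix $F_p'(0)$ has corank two, and there are $r,C>0$ such that*

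$$\|\xi_k\|\le C\|\xi_0\|,\qquad \operatorname{dist}(\xi_k,\mathcal L)\le C(2/3)^k$$

*for every $\xi_0\in U(0,r)$ and every $k$. If $A$ is effectively coanalytic, the coefficients can be taken to be integers.*

Let $\mathcal P_{n,q}$ be the finite-dimensional space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $q$ that vanish at $0$.

**Corollary 3.3.** *For all sufficiently large $n$ and $q$, the following assertions hold.*

(a) *The systems in $\mathcal P_{n,q}$ that have a convergence ball form a coanalytic set that is not analytic. In particular, the largest radius of a convergence ball is not a Borel function of the coefficients.*

(b) *The systems in this set with integer coefficients form a $\Pi^1_1$-complete set.*

(c) *Let $\mathcal Y$ be a Polish space and let $\mathcal S\subset\mathcal P_{n,q}\times\mathcal Y$ be a Borel set. Suppose that $F$ has a convergence ball whenever $(F,h)\in\mathcal S$ for some $h$. Then there is a simply singular $F\in\mathcal P_{n,q}$ for which Newton's method converges R-quadratically from every point of a ball around $0$, although $(F,h)\notin\mathcal S$ for all $h\in\mathcal Y$. There is also a system with a convergence ball and a stable origin for which no such $h$ exists.*

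**Remark 3.4.** Part (c) answers the question of the Introduction. The element $h$ may list radii, constants, continuously differentiable majorant and center-majorant functions, a majorizing sequence, a continuous Lyapunov function, or a smooth change of coordinates. The set $\mathcal S$ may impose any countable combination of inequalities, limits and convergence of series on these data. Majorant conditions such as those of [1, 8] are of this form. The conclusion also applies to conditions for inexact methods, provided that they allow zero residuals.

The next consequence has no counterpart for Borel loci.

**Corollary 3.5.** *If ZFC is consistent, there is a simply singular family with one real parameter and integer coefficients for which ZFC neither proves nor refutes that $\mathcal C(F)$ is countable.*

Finally, we record the limits of these results. Theorems 3.1 and 3.2 cannot be merged, and the words "every starting point" cannot be weakened to "almost every starting point".

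**Proposition 3.6.** (a) *For a simply singular family, the set of $p\in\mathcal C(F)$ for which the origin is stable is Borel.*

(b) *For any polynomial family, the set of $p$ for which (1.2) converges to a zero from almost every point of some ball around $0$ is Borel.*

## 4. Proofs

### 4.1. Proof of Theorem 3.1

Fix an effectively analytic set $B\subset\mathbb R^\nu$. We construct a family with locus $\mathbb R^\nu\setminus B$. The first step describes $B$ by a polynomial iteration whose initial state is arbitrary.

**Lemma 4.1.** *There are polynomial maps $P(p,\eta)$ and $f(p,\eta)$ with rational coefficients, and a coordinate $c$ of $\eta$, such that the orbits $\eta_{k+1}=P(p,\eta_k)$ have the following properties.*

(a) *If some orbit has $\|f(p,\eta_k)\|\le3$ for all $k$ and $c_k\ne0$ for infinitely many $k$, then $p\in B$.*

(b) *If $p\in B$, then some orbit has $\|f(p,\eta_k)\|\le1$ for all $k$ and $\limsup c_k=1$.*

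**Proof.** Write $B$ as the projection of $G=\bigcap_jG_j$, as in Section 2. Consider the tuples $(j,q,b^+,b^-)$, with $j,q\in\mathbb N$, $q\ge1$ and $b^\pm\in\mathbb N^{\nu+1}$, for which the closed cube with center $(b^+-b^-)/q$ and half-side $4(\nu+1)/q$ lies in $G_j$. By compactness, they form a computably enumerable set.

By Lemma 2.5, these tuples are the initial segments of the zeros $z\in\mathbb N^l$ of an integer polynomial $Q$. Thus $z_1=j$, $z_2=q$, and $b^+-b^-=\ell(z)$ for a linear map $\ell$. After adding a variable, we may assume that $z_l$ is not in the initial segment and does not occur in $Q$. Let $\mu\ge\max\{2,\deg Q\}$ be an integer.

The state is $\eta=(c,g,z,t,J,\alpha)$, with $g,z\in\mathbb R^l$ and the other entries real. Put $K=4+t^{2\mu}$ and define $P$ by

$$c^+=Kc(1-c),\qquad g_i^+=Kg_i(1-g_i),\qquad z_i^+=g_i(z_i+1),$$

$$t^+=t+1,\qquad J^+=J+c,\qquad \alpha^+=\alpha .$$

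Define

$$f=\left(\frac{(c,g)}{2(l+1)},\ \ c\,(t-\|z\|^2),\ \ c\,(J-z_1),\ \ 4c\,Q(z),\ \ \frac{c}{\nu+1}\big(z_2\cdot(p,\alpha)-\ell(z)\big)\right).$$

Consider any orbit on which $c$ and $g$ are bounded. Let $\hat c_k$ and $\hat g_{i,k}$ be nearest points of $\{0,1\}$ to $c_k$ and $g_{i,k}$. Since $K_k$ grows like $k^{2\mu}$, we get

$$c_k-\hat c_k=O(k^{-2\mu}),\qquad g_{i,k}-\hat g_{i,k}=O(k^{-2\mu}). \tag{4.1}$$

It follows that $z_{i,k}=O(k)$, and that $J_k-\sum_{i<k}\hat c_i$ converges.

Define integers by $\hat z_{i,0}=0$ and $\hat z_{i,k+1}=\hat g_{i,k}(\hat z_{i,k}+1)$. So $\hat z_{i,k}$ is the length of the run of ones in $\hat g_i$ that ends at time $k-1$. We have

$$z_{i,k+1}-\hat z_{i,k+1}=\hat g_{i,k}(z_{i,k}-\hat z_{i,k})+O(k^{1-2\mu}).$$

Hence $z_{i,k}-\hat z_{i,k}$ is bounded. If $\hat z_{i,k}\le k/2$, then $\hat g_i$ vanishes at some time in $[k/2-1,k)$, and summing from that time gives $z_{i,k}-\hat z_{i,k}=O(k^{2-2\mu})$. Consequently, along any sequence of times at which the vector $\hat z_k$ is $O(\sqrt k)$,

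$$T(z_k)-T(\hat z_k)\to0\quad\text{for every polynomial } T \text{ of degree at most } \mu. \tag{4.2}$$

(a) The first block of $f$ shows that $c$ and $g$ are bounded. If $\hat c_k=0$ for all large $k$, then $c_k\to0$ and eventually $|c_{k+1}|\ge2|c_k|$. This forces $c_k=0$ for all large $k$, contrary to the hypothesis. So the set $I=\{k:\hat c_k=1\}$ is infinite, and $J_k\to\infty$.

For large $k\in I$, the second block of $f$ gives $\hat z_k=O(\sqrt k)$, so (4.2) applies. The fourth block gives $|Q(\hat z_k)|\le3/4+o(1)$, and hence $Q(\hat z_k)=0$. The last block gives

$$\|\hat z_{2,k}\cdot(p,\alpha)-\ell(\hat z_k)\|\le4(\nu+1).$$

Thus $(p,\alpha)$ lies in $G_{\hat z_{1,k}}$. By the third block, $\hat z_{1,k}\to\infty$ along $I$. Therefore $(p,\alpha)\in G$ and $p\in B$.

(b) Choose $\alpha$ with $(p,\alpha)\in G$. For each $j$, take $q$ large and round $q\cdot(p,\alpha)$ to a nearest integer vector. Since $G_j$ is open, this yields a zero $z^{(j)}\in\mathbb N^l$ of $Q$ with $z^{(j)}_1=j$, for which every entry of $z_2^{(j)}\cdot(p,\alpha)-\ell(z^{(j)})$ has modulus at most $1/2$. Choose the free last coordinates successively so large that the times $k_j=\|z^{(j)}\|^2$ satisfy $k_j-\sqrt{k_j}-1\ge k_{j-1}$, where $k_{-1}=0$.

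Prescribe $\hat c_k=1$ exactly at the times $k_j$. Prescribe $\hat g_{i,k}=1$ exactly when $k_j-z_i^{(j)}\le k<k_j$ for some $j$. Then $\hat z_{k_j}=z^{(j)}$. Take $t_0=0$. For $K\ge4$, the map $g\mapsto Kg(1-g)$ sends both $[0,\frac12]$ and $[\frac12,1]$ onto intervals containing $[0,1]$. By nested compact sets, there are orbits $c_k,g_{i,k}\in[0,1]$ with the prescribed nearest points.

Start $z$ at $0$, and choose $J_0$ so that $J_k-\sum_{i<k}\hat c_i\to0$. The first block of $f$ has norm at most $1/2$. At times other than the $k_j$, the remaining blocks are $O(k^{-\mu})$ by (4.1). At the times $k_j$, by (4.2), the second, third and fourth blocks tend to zero, and the last has norm at most $1/2+o(1)$. Hence $\limsup\|f\|^2\le1/2$. Discarding finitely many terms of the orbit proves (b). ∎

We append two more coordinates to this iteration:

$$\tau^+=\tau^2+\tfrac14\|f(p,\eta)\|^2,\qquad v^+=4v(1-v).$$

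Call the resulting map $\widehat P$. If $\|f\|>3$ at some time, then $\tau>2$ at the next time, and $\tau$ is at least squared at every later step. If $\|f\|\le1$ throughout and $\tau$ starts at $0$, then $\tau$ remains in $[0,\frac12]$. Lemma 4.1 therefore gives the following alternative.

**(I)** If $p\notin B$, then on every orbit of $\widehat P$ either $c_k=0$ for all large $k$, or there is $k_0$ such that $\tau_k\ge2^{2^{k-k_0}}$ for all $k\ge k_0$.

**(II)** If $p\in B$, there is an orbit $(\eta_k,\tau_k)$ with $0\le\tau_k\le\frac12$ and $\limsup c_k=1$. The initial value of $v$ is arbitrary.

Let $D\ge2$ bound the degree of $\widehat P$ in the state variables. For $y=(y_o,y')$, put

$$\Pi(p,y)=y_o^D\,\big(1,\widehat P(p,y'/y_o)\big),$$

and use this polynomial map in (2.1). Write $y_c,y_\tau,y_v$ and $e_o,e_c,e_\tau,e_v$ for the corresponding coordinates. Under a recurrence $y_{k+1}=\delta_k\Pi(p,y_k)$, the condition $y_o=0$ persists. So does the representation

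$$y_k=\theta_k(1,\eta_k,\tau_k,v_k),\qquad \theta_{k+1}=\delta_k\theta_k^D, \tag{4.3}$$

in which $(\eta_k,\tau_k,v_k)$ is an orbit of $\widehat P$.

We now define the singular equation. Fix an odd integer $\Lambda\ge5$ with $\Lambda>D$, and set

$$\kappa=\Lambda^2,\qquad N=12\kappa+2\Lambda+1,\qquad M=N\Lambda^2,$$

$$\chi=\delta-6\sigma,\quad \psi=\delta-3\sigma,\quad R_1=e_ce_ve_o,\quad R_2=e_ce_ve_\tau,\quad Z=d_4^{2M}+\|e\|^{2M}.$$

For a small rational number $\bar x>0$, fixed below, define

$$H=(\chi R_1)^2(x-\bar x)+(\chi R_2)^2x+\psi^{2\kappa}(x+x^\Lambda)+x^N+\big(\sigma^2(R_1^2+R_2^2)+\sigma^{2\kappa}+Z\big)x,$$

$$F_p(x,u,y)=(H,w). \tag{4.4}$$

The first term of $H$ will send $x$ to the size of $\bar x$ when $c\ne0$ and $\tau$ is bounded. The third will bring $x$ back to zero faster than $y$ decays, so that the first term can act again.

We have

$$H_x=(\chi^2+\sigma^2)(R_1^2+R_2^2)+\psi^{2\kappa}(1+\Lambda x^{\Lambda-1})+Nx^{N-1}+\sigma^{2\kappa}+Z .$$

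All terms are nonnegative, and they vanish together only if $x=0$ and $w=0$. Also $H(x,0)=x^N$, and $H$ has no linear part. By Lemma 2.6, the family (4.4) is simply singular, and for $\xi\ne0$ the Newton step satisfies

$$H_x\,x^+=xH_x-H+\mathcal EH, \tag{4.5}$$

where

$$xH_x-H=\bar x(\chi R_1)^2+(\Lambda-1)\psi^{2\kappa}x^\Lambda+(N-1)x^N .$$

By (2.2), $\mathcal E$ maps a form in $(\delta,\sigma)$ to a form of the same degree. The forms $\chi^2+\sigma^2$ and $\psi^{2\kappa}+\sigma^{2\kappa}$ are positive definite, and $R_1,R_2,Z$ are homogeneous. Hence each $T$ among $(\chi R_i)^2$, $(\sigma R_i)^2$, $\psi^{2\kappa}$, $\sigma^{2\kappa}$, $Z$ satisfies $|\mathcal ET|\le CH_x$. So there is an integer $C_1\ge N$, depending only on $\Lambda$, such that

$$|x^+|\le C_1(\bar x+|x|)\quad\text{whenever }|x|\le1. \tag{4.6}$$

Fix a rational $r_0>0$ and put $\bar x=r_0/(2C_1)$. Below we use finitely many inequalities of the form $Cr_0\le1$, with $C$ depending only on $\Lambda$. We take $r_0$ small enough for all of them.

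Choose $C_p\ge1$ with $\|\Pi(p,y)\|\le C_p\|y\|^D$. Call $\xi_1=(x_1,u_1,y_1)$ *admissible* if

- $|x_1|\le r_0$, and $u_1$ is obtained by (2.4) from a step $x_0\mapsto x_1$ with $|x_0|\le r_0$;
- $\|y_1\|\le\min\{1/(2C_p),\,r_0/(4MN)\}$.

By (4.6) and Lemma 2.6(d), the first iterate is admissible for every $\xi_0$ in some ball around $0$.

**Lemma 4.2.** *Let $\xi_1$ be admissible and put $s_k=x_k-x_{k-1}$. For every $k\ge1$ with $\xi_k\ne0$, we have $\sigma_k=0$, $\delta_k=s_k^6$, $|x_k|\le r_0$, and*

$$y_{k+1}=\delta_k\Pi(p,y_k),\qquad \|y_{k+1}\|\le\delta_k\|y_k\|,\qquad \|y_k\|\le2^{-2^{k-1}} .$$

*Moreover,*

$$x_{k+1}=\frac{\bar x\,\delta_k^2R_{1,k}^2+(\Lambda-1)\delta_k^{2\kappa}x_k^\Lambda+(N-1)x_k^N+2MZ_kx_k}{\Delta_k}, \tag{4.7}$$

*where*

$$\Delta_k=W_k+\delta_k^{2\kappa}(1+\Lambda x_k^{\Lambda-1})+Nx_k^{N-1}+Z_k,\qquad W_k=\delta_k^2(R_{1,k}^2+R_{2,k}^2).$$

*With $\varepsilon_k=\bar x\,\delta_k^2R_{1,k}^2/\Delta_k+2M\|y_k\|$, we also have*

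$$|x_{k+1}|\le\varepsilon_k+|x_k|\,\frac{\big((\Lambda-1)x_k^{\Lambda-1}+|s_k|^\Lambda\big)\delta_k^{2\kappa}+(N-1)x_k^{N-1}}{\Delta_k}\le\varepsilon_k+\Big(1-\frac1N\Big)|x_k|. \tag{4.8}$$

**Proof.** We use induction on $k$. Lemma 2.6 gives the formulas for $\sigma_k$, $\delta_k$ and $y_{k+1}$. The bounds on $y$ follow from $\delta_k\le1$ and

$$C_p\|y_{k+1}\|\le\delta_k(C_p\|y_k\|)^2 .$$

Where $\sigma=0$, formula (2.3) gives $\mathcal E(\chi R_i)=\mathcal E\psi=0$, so that $\mathcal EH=2MZx$. Thus (4.5) becomes (4.7).

It remains to estimate the term containing $Z_k$. By (2.4), $|d_{4,k}|\le s_k^2$, and so

$$2Md_{4,k}^{2M}\le|s_k|^\Lambda\delta_k^{2\kappa}.$$

Furthermore,

$$\|y_k\|^{2M}|x_k|/\Delta_k\le\|y_k\| .$$

To see this, use $\Delta_k\ge\|y_k\|^{2M}$ if $|x_k|\le\|y_k\|$, and $\Delta_k\ge x_k^{N-1}$ otherwise. These bounds give the first inequality in (4.8). The second holds because $(\Lambda-1)x_k^{\Lambda-1}+|s_k|^\Lambda\le1/2$. Finally, $\varepsilon_k\le r_0/N$, so $|x_{k+1}|\le r_0$. ∎

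**Lemma 4.3.** *If $p\notin B$ and $\xi_1$ is admissible, then $\xi_k\to0$ R-quadratically.*

**Proof.** We may assume that $\xi_k\ne0$ for all $k$. If the coordinate $y_o$ vanishes at some time $k\ge1$, then $R_1$ vanishes from that time on. Otherwise (4.3) holds and $R_{2,k}=\tau_kR_{1,k}$. In that case $\delta_k^2R_{1,k}^2/\Delta_k$ is at most $1/(1+\tau_k^2)$, and it is zero when $c_k=0$. By (I) and Lemma 4.2, in all cases $\varepsilon_k\le C\gamma^{2^k}$ for some $\gamma<1$. Then (4.8) gives $x_k\to0$.

Let $k\ge2$. If $|s_k|\ge|x_{k-1}|/(2N)$, then $|x_k|\le(2N+1)|s_k|$. Since $N-12\kappa\ge\Lambda$, the first inequality in (4.8) gives

$$|x_{k+1}|\le\varepsilon_k+C|s_k|^\Lambda .$$

If $|s_k|<|x_{k-1}|/(2N)$, then (4.8) at time $k-1$ gives $|x_{k-1}|\le2N\varepsilon_{k-1}$, and hence

$$|x_{k+1}|\le\varepsilon_k+(2N+1)\varepsilon_{k-1}.$$

With new constants $C\ge1$ and $\gamma<1$, both cases yield

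$$|x_{k+1}|\le C\big(\gamma^{2^k}+\max\{|x_k|,|x_{k-1}|\}^5\big).$$

Put $b=1/(2C)$. Choose $k_0$ with $|x_{k_0-1}|,|x_{k_0}|\le b^2$ and $\gamma^{2^{k_0}}\le b^5$. Induction gives $|x_k|\le b^{2^{k-k_0+1}}$ for $k\ge k_0-1$. The claim for $u_k$ follows from (2.4), and the claim for $y_k$ is in Lemma 4.2. ∎

**Lemma 4.4.** *If $p\in B$, there are starting points arbitrarily close to $0$ for which $\limsup x_k\ge\bar x/4$.*

**Proof.** Take the orbit $(\eta_k,\tau_k)_{k\ge1}$ from (II). Fix an arbitrarily small $x_0\in(0,r_0]$, put $x_1=x_0/2$, and define $u_1$ by (2.4). Let

$$y_1=\theta\,(1,\eta_1,\tau_1,v),\qquad v\in[0,1].$$

For $|\theta|$ small, the point $\xi_1$ is admissible for every such $v$. We start Newton's method at $\xi_1$. Then (4.3) holds and

$$W_k=\delta_k^2\,\theta_k^6\,c_k^2\,v_k^2\,(1+\tau_k^2). \tag{4.9}$$

We choose $\theta$ first, and then $v$ by Baire's theorem.

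*Step 1: two regimes.* If $x_k>0$, then (4.7) expresses $x_{k+1}$ as a weighted mean of

$$\frac{\bar x}{1+\tau_k^2},\qquad \frac{(\Lambda-1)x_k^\Lambda}{1+\Lambda x_k^{\Lambda-1}},\qquad \Big(1-\frac1N\Big)x_k,\qquad 2Mx_k .$$

Each of these is at least $x_k^\Lambda$. Hence $x_{k+1}\ge x_k^\Lambda>0$ for all $k$. In particular, every $\xi_k$ depends analytically on $(\theta,v)$.

For $k\ge3$ we obtain

$$|d_{4,k}|\le s_k^2\le x_k^{2/\Lambda},\qquad \|y_k\|\le\delta_{k-1}\le x_k^{6/\Lambda^2}.$$

Since $M=N\Lambda^2$, it follows that

$$2MZ_k\le x_k^{2N}. \tag{4.10}$$

Suppose in addition that

$$x_k\le\Big(1-\frac1{2N}\Big)x_{k-1}. \tag{4.11}$$

Then $\delta_k^{2\kappa}\ge(x_k/(2N))^{12\kappa}$, and the choice of $N$ gives

$$Nx_k^{N-1}+2MZ_k\le\delta_k^{2\kappa}x_k^{\Lambda-1}.$$

In particular, $\Delta_k\le W_k+2\delta_k^{2\kappa}$. Formula (4.7) now shows that, under (4.11),

$$W_k\le\delta_k^{2\kappa}x_k^\Lambda\ \Longrightarrow\ x_k^\Lambda\le x_{k+1}\le(\Lambda+1)x_k^\Lambda<x_k/2, \tag{4.12}$$

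$$W_k\ge2\delta_k^{2\kappa}\ \Longrightarrow\ x_{k+1}\ge\tfrac25\bar x>\bar x/4. \tag{4.13}$$

*Step 2: choice of $\theta$.* Let $V$ be the set of $v\in[0,1]$ whose orbit under $v\mapsto4v(1-v)$ reaches $0$. It consists of the numbers $\sin^2(\pi a)$ with $a$ dyadic, so it is countable and dense.

For $\theta=0$, inequality (4.8) and positivity show that every $s_k$ is nonzero. For fixed $v$ and $k$, the analytic function $\theta\mapsto s_k$ therefore has at most countably many zeros. Fix an arbitrarily small $\theta>0$ such that $s_k\ne0$ for all $k$ and all $v\in V$. For these $v$, all $\theta_k$ are positive.

*Step 3: choice of $v$.* For $k_0\in\mathbb N$, let

$$O_{k_0}=\{v\in[0,1]: x_k>\bar x/4\text{ for some }k\ge k_0\}.$$

This set is open in $[0,1]$. We show that its closure contains every $v^*\in V$.

On the sequence belonging to $v^*$, we have $v_k=0$ and $W_k=0$ for large $k$. Then (4.7) and (4.10) give (4.11) for all large $k$, and (4.12) applies. So we can fix $a\ge\max\{k_0,3\}$ such that, on this sequence,

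$$v_a=0,\qquad x_a<x_{a-1}/2,\qquad L:=\log(1/x_a)\ge20 .$$

Let $i\to\infty$ through integers with $c_{a+i}\ge1/2$, and define $\epsilon>0$ by

$$\log(1/\epsilon^2)=6\kappa\Lambda^{i-1}L .$$

The map $v\mapsto v_a$ is a nonconstant polynomial, nonnegative on $[0,1]$ and zero at $v^*$. Hence there are values $v\to v^*$ with $v_a=\epsilon$. From now on we consider the sequences belonging to these values. Their terms up to time $a+1$ converge to those for $v^*$. For large $i$, we have

$$\epsilon\le v_{a+h}\le4^i\epsilon\quad(0\le h\le i).$$

Put $L_k=\log(1/x_k)$. We claim that, for large $i$ and $0\le h\le i$,

$$0.9\,\Lambda^hL\le L_{a+h}\le1.1\,\Lambda^hL,\qquad x_{a+h}<x_{a+h-1}/2. \tag{4.14}$$

We may assume that $|L_a-L|\le0.05L$. Each application of (4.12) gives

$$\Lambda L_k-\log(\Lambda+1)\le L_{k+1}\le\Lambda L_k,$$

and $\log(\Lambda+1)/(\Lambda-1)<1\le0.05L$. It is therefore enough to check, by induction, the hypothesis of (4.12) at the times $a+h$ with $h\le i-1$.

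For $h=0$ it holds by continuity. For $1\le h\le i-1$, the induction hypothesis and $\kappa=\Lambda^2$ give

$$-\log\big(\delta_{a+h}^{2\kappa}x_{a+h}^\Lambda\big)\le12\kappa(L_{a+h-1}+1)+\Lambda L_{a+h}\le15\kappa\Lambda^{i-2}L .$$

On the other hand, (4.9) and $\|y_k\|\le1$ give $W_k\le2v_k^2$. Since $\Lambda\ge5$,

$$-\log W_{a+h}\ge30\kappa\Lambda^{i-2}L-i\log16-\log2 .$$

For large $i$, the second bound exceeds the first. This proves (4.14).

Next put $T_k=\log(1/\theta_k)$. By (4.3) and (4.14),

$$T_{a+h+1}\le DT_{a+h}+7\Lambda^{h-1}L\qquad(1\le h\le i-1).$$

By Step 2, $T_{a+1}$ stays bounded as $i\to\infty$. Since $\Lambda\ge D+1$, for large $i$ we get

$$T_{a+i}\le D^{i-1}T_{a+1}+7\Lambda^{i-1}L\le8\Lambda^{i-1}L .$$

At the time $k=a+i$ we have $\delta_k\le x_{k-1}^6$, $c_k\ge1/2$ and $v_k\ge\epsilon$. Thus (4.9) gives

$$\log\frac{W_k}{\delta_k^{2\kappa}}\ge\big[10.8(\kappa-1)-48-6\kappa\big]\Lambda^{i-1}L-\log4 .$$

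The bracket is positive because $\kappa\ge25$. So (4.13) applies for large $i$, and $v\in O_{k_0}$.

Thus each $O_{k_0}$ is open and dense. By Baire's theorem, some $v$ belongs to all of them, which proves the lemma. ∎

**Proof of Theorem 3.1.** Clearly (c) implies (b).

Assume (b). The Moore-Penrose inverse is determined by the four Penrose equations. By Tarski's theorem [24], the conditions

$$\|\xi_k-\xi_j\|\le1/i,\qquad \|F_p(\xi_k)\|\le1/i$$

are therefore semialgebraic in $(p,\xi_0)$. For integer coefficients, their defining inequalities can be computed from $i,j,k$. A sequence converges to a zero exactly when it is Cauchy and $F_p(\xi_k)\to0$. This is a Borel condition on $(p,\xi_0)$, and an arithmetical one for integer coefficients. Now $p\in\mathcal C(F)$ means that, for some integer $i\ge1$, the condition holds for all $\xi_0\in U(0,1/i)$. Lemma 2.4(b) gives (a) in both versions.

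Let $A$ be effectively coanalytic, and apply the construction to $B=\mathbb R^\nu\setminus A$. By Lemmas 4.3 and 4.4, the family (4.4) satisfies (c). Clearing denominators makes its coefficients integers.

Finally, by Lemma 2.4(c), any coanalytic $A$ is a section of an effectively coanalytic subset of $\mathbb R\times\mathbb R^\nu$. Take the family for that subset and fix its first parameter. ∎

### 4.2. Proof of Theorem 3.2

As above, it is enough to treat the effective case. Use the same $B$, $\Pi$ and $w$, and add an unknown $\zeta$. Define

$$R_3=e_ce_o,\qquad R_4=e_ce_\tau d_2,$$

$$\Omega=\big((\delta-\tfrac{11}2\sigma)^2+\sigma^2\big)R_3^2+\big((\delta-6\sigma)^2+\sigma^2\big)R_4^2,$$

$$F_p(x,u,y,\zeta)=(x^3,\ w,\ \zeta\,\Omega).$$

The zero set is the $\zeta$-axis, and $F_p'(0)$ has corank two. As in the proof of (4.6), $|\mathcal E\Omega|\le C\Omega$ everywhere. Where $\sigma=0$, formula (2.3) gives

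$$\Omega=\delta^2(R_3^2+R_4^2),\qquad \mathcal E\Omega=-\delta^2R_3^2. \tag{4.15}$$

If $x=0$, the first component of $F_p$ and the first row and column of $F_p'$ vanish. If $\Omega=0$, then $\nabla\Omega=0$ because $\Omega\ge0$, so the last component, row and column vanish. After these rows and columns are deleted, the remaining matrix is block triangular and invertible. Thus the step (1.2) always solves the linearized system. It satisfies $x^+=\frac23x$ and

$$\zeta^+=\zeta\,\mathcal E\Omega/\Omega\quad\text{if }\Omega>0,\qquad \zeta^+=\zeta\quad\text{if }\Omega=0 .$$

In particular, $|\zeta_1|\le C|\zeta_0|$, and (4.15) gives $|\zeta_{k+1}|\le|\zeta_k|$ for $k\ge1$. For small $\xi_0$, Lemma 2.6 gives

$$\|(x_k,u_k,y_k)\|\le C(2/3)^k\|\xi_0\| .$$

This proves both estimates of the theorem. It also shows that $\xi_k$ converges to a zero exactly when $\zeta_k$ converges.

Let $p\notin B$. If $\delta_kR_{3,k}=0$ for all large $k$, then eventually $\zeta_{k+1}\in\{0,\zeta_k\}$, so $\zeta_k$ converges. Otherwise $x_0\ne0$, formula (4.3) holds with $\theta_k\ne0$ for $k\ge1$, and $c_k\ne0$ infinitely often. In that case

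$$\zeta_{k+1}=-\frac{\zeta_k}{1+\tau_k^2d_{2,k}^2}\quad\text{if }c_k\ne0,\qquad \zeta_{k+1}=\zeta_k\quad\text{if }c_k=0, \tag{4.16}$$

where $d_{2,k}=x_{k-1}^2/9$ decays geometrically. By (I), $\tau_kd_{2,k}\to\infty$. Hence $\zeta_k\to0$.

Let $p\in B$, and take the orbit from (II). Choose arbitrarily small nonzero $x_0,\theta_1,\zeta_1$. Put $x_1=\frac23x_0$, and define $u_1$ and $y_1$ by (2.4) and (4.3), with $v_1=0$. Starting at $\xi_1$, we again have (4.16), now with $\sum_k\tau_k^2d_{2,k}^2<\infty$. So $|\zeta_k|$ has a positive limit, while $\zeta_k$ changes sign infinitely often. The sequence does not converge. ∎

### 4.3. Proofs of the corollaries and of Proposition 3.6

**Proof of Corollary 3.3.** Apply Theorems 3.1 and 3.2 to the set $A$ of Lemma 2.4(d). Adding a new unknown, with the equation that sets it to zero, preserves all properties of the two families. Hence both lie in $\mathcal P_{n,q}$ for all large $n$ and $q$.

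Let $\mathcal K\subset\mathcal P_{n,q}$ be the set of systems with a convergence ball. It is the locus of the family whose parameters are all the coefficients, so it is effectively coanalytic. Its preimage under the polynomial map $p\mapsto F_p$ is $A$. By Lemma 2.4(a), $\mathcal K$ is not analytic. It is also the set where the largest radius is positive, which proves (a).

On $\mathbb N$, the same map is a computable reduction of $A\cap\mathbb N$ to the integer points of $\mathcal K$. This proves (b).

For (c), take either family. The set of $p$ for which $(F_p,h)\in\mathcal S$ for some $h$ is an analytic subset of $A$. Since $A$ is not analytic, some $p\in A$ lies outside it. ∎

**Proof of Corollary 3.5.** Apply Theorem 3.1 to the set of Lemma 2.4(e). The family is obtained algorithmically from a description of this set, and the proof that the set equals its locus takes place in ZFC. The ordinal $\aleph_1^L$ is uncountable in the constructible universe and countable in a forcing extension that collapses it. ∎

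**Proof of Proposition 3.6.** (a) For positive integers $i,j$ and $k\in\mathbb N$, let $E_{ijk}$ be the set of $p$ such that $\|\xi_0\|\le1/j$ implies $\|\xi_k\|\le1/i$. This set is semialgebraic. The stable parameters form the Borel set $\bigcap_i\bigcup_j\bigcap_kE_{ijk}$.

For a stable member of a simply singular family, the Newton map is continuous everywhere. By stability and compactness, convergence on a ball is then uniform on a smaller closed ball. So a stable parameter lies in $\mathcal C(F)$ exactly when it lies in $\bigcup_j\bigcap_i\bigcup_kE_{ijk}$.

(b) The pairs $(p,\xi_0)$ for which convergence fails form a Borel set. The measure of its section in $U(0,1/j)$ is a Borel function of $p$. The set in question is the union over $j$ of the zero sets of these functions. ∎

## 5. Numerical Examples

**Example 5.1.** We illustrate Lemma 2.6 in exact arithmetic. Let $y=(y_o,y_v)$ and

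$$\Pi(y)=\big(y_o^2,\ 4y_v(y_o-y_v)\big),\qquad F=(x^3,w).$$

Start at $x_1=2$, $u_1=(3,0,-27)$, $y_1=(1,1/3)$. Then $(d_2,d_3,d_4)=(1,8,43)$ and $\sigma=1+128-129=0$. Newton's method gives the following values.

| $k$ | $x_k$ | $\delta_k$ | $y_o$ | $y_v/y_o$ |
|---|---|---|---|---|
| 1 | $2$ | $1$ | $1$ | $1/3$ |
| 2 | $4/3$ | $(2/3)^6$ | $1$ | $8/9$ |
| 3 | $8/9$ | $(2/3)^{12}$ | $(2/3)^6$ | $32/81$ |
| 4 | $16/27$ | $(2/3)^{18}$ | $(2/3)^{24}$ | $6272/6561$ |

The iterates converge to zero, while the last column follows the logistic map exactly.

**Example 5.2.** Let $B$ be the set of irrational numbers whose sequence of partial quotients has an infinite subsequence in which each term divides the next. This set is effectively analytic, and Lusin [18] showed that it is not Borel. By Theorem 3.1, there is a simply singular family with integer coefficients that has a convergence ball exactly for $p\notin B$. Newton's method for this family converges R-quadratically from a whole ball for every rational $p$, and for $p=[0;2,3,5,7,11,\dots]$. It has no convergence ball for $p=\sqrt2$.

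## 6. Conclusion

We characterized the parameter sets on which the exact Gauss-Newton method for a real polynomial family converges from a whole ball. They are the coanalytic sets, and all of them occur at isolated zeros of corank one, as well as at stable nonisolated zeros of corank two. In sufficiently large dimension and degree, every sufficient condition of the form in Corollary 3.3(c), including the majorant conditions, therefore misses some convergent systems. The smallest dimension and degree in which this happens remain to be determined.
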